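# Lower bounds for Fourier spot volatility estimators in the presence of non-Gaussian microstructure noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the Fourier method cannot profit from the shape of the noise distribution unless it retains nearly all frequencies. Consider $n$ returns of a nondegenerate, conditionally Gaussian price observed with i.i.d. noise of finite positive variance and otherwise arbitrary law, possibly discrete. If $N\le n/(\log n)^{35}$, the first $N$ Fourier coefficients of the returns can be simulated, up to a vanishing total variation error, from data with Gaussian noise of any smaller variance. Consequently, in a stochastic volatility model without leverage, the best rate for estimating the spot volatility from these coefficients is $\min(N,\sqrt n)^{1/4}$, for every noise law with four moments. We also bound the asymptotic variance from below, and find the exact efficiency bound when volatility is constant. The range of $N$ is optimal up to the power of the logarithm: for noise on finitely many ticks, $Cn/\log n$ coefficients raise the rate from $n^{1/8}$ to $(n/\log n)^{1/4}$.

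## 1 Introduction

The method of Malliavin and Mancino (2002) builds a volatility estimate from the low-frequency Fourier coefficients of the returns. Mancino, Mariotti and Toscano (2022), henceforth MMT, study it under i.i.d. noise with four moments and an unspecified law. They retain about $\sqrt n$ coefficients and state a Central Limit Theorem at the rate $n^{1/8}$, which they call optimal.

The lower bounds behind this benchmark concern Gaussian noise: see Gloter and Jacod (2001), Munk and Schmidt-Hieber (2010) and Reiß (2011). They do not extend to general laws. Bibinger, Jirak and Reiß (2016) obtain faster rates under one-sided noise. Under the bid-ask bounce of Roll (1984), rounding the returns removes the noise entirely, so the spot volatility is estimable at the rate $n^{1/4}$. Particular procedures, such as the Gaussian quasi-likelihood, are known to keep their Gaussian variance under other laws (Aït-Sahalia, Mykland and Zhang, 2005), but this does not restrict other procedures.

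It is therefore unclear how far the result of MMT can be improved within the Fourier method. One could keep many more coefficients, replace the convolution formula by any nonlinear rule, and use full knowledge of the noise law. We prove that none of this overcomes the Gaussian bounds while the highest frequency $N$ is at most $n/(\log n)^{35}$. Our contribution has three parts.

First, in this range the Fourier coefficients of any i.i.d. noise with variance $\xi$ contain, up to negligible errors, an independent Gaussian summand of any variance $\xi'<\xi$. For nondegenerate conditionally Gaussian prices, the data are then asymptotically no more informative than under Gaussian noise (Theorem 3.1). No density or Cramér condition is needed.

Secondly, in a stochastic volatility model without leverage, we obtain the exact rate and a variance bound for the spot volatility (Theorem 3.2). For constant volatility we obtain the exact efficiency constant (Corollary 3.5). To our knowledge, these are the first bounds of this order that hold for each individual noise law.

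Finally, for noise supported on finitely many ticks the bounds fail once $N\ge Cn/\log n$ (Theorem 4.1). The best rate thus stays at $n^{1/8}$ over almost the whole range $\sqrt n\le N<n/2$, and is then nearly squared within a polylogarithmic window.

The main difficulty is that a discrete noise must be controlled jointly at almost $n$ frequencies and at polynomially small scales. The limit theorems of Peligrad and Wu (2010) and Cook and Nguyen (2021) treat a fixed number of frequencies. Bubeck and Ganguly (2018) allow growing dimension, but work with log-concave laws. We do not prove a Central Limit Theorem. We split off a Gaussian summand and leave a non-Gaussian remainder, by moment matching and Lindeberg's replacement method.

Some of our tools are borrowed. Bounding a characteristic function through short integer relations is an idea found in Kuperberg, Lovett and Peled (2017) and, as differencing, in Cook and Nguyen (2021). Our relations come from a classical pigeonhole argument, see Borwein, Erdélyi and Kós (1999). Theorem 4.1 uses the subharmonicity argument of Borwein and Erdélyi (1997). The recovery of binary vectors from low frequencies is studied by Levinson and Markel (2021).

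Section 2 fixes the setting. Section 3 states the lower bounds, Section 4 gives the example, and Section 5 concludes. The proofs are in Appendix A and auxiliary inequalities in Appendix B.

## 2 Fourier estimators of spot volatility

We work on $[0,2\pi]$ in the setting of MMT.

**(A.I)** The log-price satisfies $dp(t)=\sigma(t)dW_t+b(t)dt$.

**(A.II)** We have $d\sigma^2(t)=\gamma(t)dZ_t+b_v(t)dt$, where $W,Z$ are Brownian motions with constant correlation $\rho$.

**(A.III)** The processes $\sigma,b,\gamma,b_v$ are continuous and adapted, with all moments finite under $\Pr\otimes\,dt$, and $\sigma,\gamma>0$.

**(N)** The variables $\eta_j$ are i.i.d. and independent of the underlying filtration. They have mean zero, variance $\xi>0$ and a finite fourth moment.

Let $\Delta=2\pi/n$ and $t_j=j\Delta$. For $0\le j<n$ put
$$\delta_j=p(t_{j+1})-p(t_j),\qquad \tilde\delta_j=\delta_j+\eta_{j+1}-\eta_j,\qquad c_h=\frac1{2\pi}\sum_{j}e^{-\mathrm iht_j}\tilde\delta_j .$$
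For $N<n/2$, an **$N$-estimator** is any measurable function of $(c_h)_{|h|\le N}$. It may depend on $n$, on the model and on the noise law.

The Malliavin–Mancino estimator with cutting frequencies $N',M$ is an $(N'+M)$-estimator. It reads
$$\tilde\sigma^2_{nN'M}(t)=\frac1{2\pi}\sum_{i,j}F_M(t-t_j)D_{N'}(t_j-t_i)\tilde\delta_i\tilde\delta_j,\tag{1}$$
where $D_{N'}(x)=\frac1{2N'+1}\sum_{|h|\le N'}e^{\mathrm ihx}$ and $F_M(x)=\sum_{|h|\le M}(1-\frac{|h|}{M+1})e^{\mathrm ihx}$.

Vectors in $\mathbb R^n$ are indexed modulo $n$, with unit vectors $e_j$, Euclidean norm $|\cdot|$ and cyclic difference $(\nabla x)_j=x_{j+1}-x_j$. Let $P_N$ be the orthogonal projection on the frequencies $|h|\le N$. Observing $(c_h)_{|h|\le N}$ is the same as observing $P_N\tilde\delta$.

We will use two further conditions.

**(G)** Given some sub-$\sigma$-field $\mathcal G$ of the underlying filtration, $\delta$ is Gaussian with covariance at least $\kappa\Delta\,\mathrm{Id}$, for a constant $\kappa>0$.

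**(M)** We have $b=0$, $\rho=0$ and $\sigma^2(t)=f(Z_t)$, where $f\in C^2$, the functions $f,f',f''$ are bounded, $\inf f>0$ and $f'>0$.

Condition (G) holds if $|\rho|<1$, the processes $\sigma,b$ are adapted to $Z$, and $\sigma$ is bounded away from zero. Model (M) satisfies (A.I)–(A.III) and (G), with $\gamma=f'(Z)$.

## 3 Lower bounds in the presence of arbitrary noise

Throughout this section
$$N\to\infty,\qquad N\le n/(\log n)^{35}.\tag{2}$$
Given $\xi'\ge0$ and an independent standard Gaussian vector $G\in\mathbb R^n$, the *reference observation* is
$$Y=P_N\big(\delta+\sqrt{\xi'}\,\nabla G\big).$$
It is a function of the Gaussian-noise prices $p(t_j)+\sqrt{\xi'}G_j$ and of the single number $p(2\pi)-p(0)$.

**Theorem 3.1.** *Assume (2) and (N), where the fourth moment may be dispensed with. Let $0<\xi'<\xi$ and $K\ge1$. There is a random vector $\vartheta_n$, independent of $(Y,\mathcal G)$ and with a law that does not depend on the price process, such that under (G), almost surely,*
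$$d_{TV}\Big(\mathcal L(P_N\tilde\delta\mid\mathcal G),\ \mathcal L(Y+\vartheta_n\mid\mathcal G)\Big)\le n^{-K}\qquad(n\ge n_0).$$
*Here $n_0$ depends only on $K,\kappa,\xi'$ and the noise law.*

**Theorem 3.2.** *Assume (2) and (N). Fix $t\in(0,2\pi)$ and put $r_n=\min(N,\sqrt n)^{1/4}$.*

*(i) In model (M), every sequence of $N$-estimators $\hat\sigma_n^2$ satisfies*
$$\lim_{x\downarrow0}\ \limsup_{n\to\infty}\ \Pr\big(r_n|\hat\sigma^2_n-\sigma^2(t)|\le x\big)=0 .$$

*(ii) In model (M), let $N/\sqrt n\to c\in(0,\infty]$. Suppose that, for some $N$-estimators, $n^{1/8}(\hat\sigma_n^2-\sigma^2(t))$ converges stably in law to $\mathcal N(0,V)$, with $V$ a function of the volatility path. Then almost surely*
$$V\ \ge\ \gamma(t)\left(\frac2\pi\int_0^c\frac{dx}{(\sigma^2(t)+2\pi\xi x^2)^2}\right)^{-1/2}\ \ge\ \gamma(t)\,\sigma^{3/2}(t)\,(8\pi\xi)^{1/4}.\tag{3}$$

*(iii) The rate $r_n$ is attained under (A.I)–(A.III). With $N'=\lfloor r_n^4/2\rfloor$ and $M=\lfloor\sqrt{N'}\rfloor$,*
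$$\tilde\sigma^2_{nN'M}(t)-\frac{n\xi}{\pi}\big(1-D_{N'}(\Delta)\big)=\sigma^2(t)+O_P(r_n^{-1}).\tag{4}$$

**Remark 3.3 (Convergence rate).** Part (i) holds in each fixed model (M) and for each fixed noise law, so it also gives a minimax bound over any class containing that pair. The term subtracted in (4) tends to $2\pi c^2\xi/3$ when $N'\sim c\sqrt n$. Theorem 4.1 of MMT is stated without this centring. We therefore prove (4) directly and do not use that theorem.

**Remark 3.4 (Asymptotic variance).** The bound (3) involves the noise law only through $\xi$. The least favourable perturbation in its proof is a two-sided exponential, the shape that Figueroa-López and Wu (2022) find optimal among localizing kernels. We do not prove that (3) is attained. For constant volatility the corresponding bound is attained, as we show next.

Put
$$v_h(\theta)=\theta+\frac{4\xi}{\Delta}\sin^2\frac{h\Delta}2,\qquad I_n(\theta)=\sum_{h=1}^Nv_h(\theta)^{-2}\asymp\min(N,\sqrt n).$$

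**Corollary 3.5.** *Assume (2) and (N), and let $p=\sqrt\theta\,W$. Fix $\theta_0>0$ and write $I_n=I_n(\theta_0)$. Then*
$$\lim_{a\to\infty}\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{|\theta-\theta_0|\le aI_n^{-1/2}}E_\theta\min\big(a,\ I_n(\hat\theta-\theta)^2\big)=1,$$
*where the infimum runs over all $N$-estimators. The same holds with $\limsup$.*

If $N/\sqrt n\to\infty$, then $\sqrt n/I_n\to8\theta_0^{3/2}\sqrt{\xi/2\pi}$. This is the Gaussian bound of Gloter and Jacod (2001) on $[0,2\pi]$.

## 4 Faster rates in the presence of lattice noise

**Theorem 4.1.** *Assume (A.I)–(A.III) and (N), and let the noise be supported on a finite subset of an arithmetic progression. There is a constant $C_0$, depending only on this support, with the following property. If $C_0n/\log n\le N<n/2$, then an $N$-estimator recovers all the noise returns $\eta_{j+1}-\eta_j$ exactly, with probability tending to one.*

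*Consequently, for $t\in(0,2\pi)$, some $N$-estimator of $\sigma^2(t)$ has error $O_P(N^{-1/4})$. This rate is optimal: in model (M), the conclusion of Theorem 3.2(i) holds with $r_n=N^{1/4}$.*

**Remark 4.2 (Convergence rate).** In model (M) with Roll's noise $\eta_j=\pm\sqrt\xi$, the results combine as follows.

| Highest frequency | Best rate |
|---|---|
| $1\ll N\le\sqrt n$ | $N^{1/4}$ |
| $\sqrt n\le N\le n/(\log n)^{35}$ | $n^{1/8}$ |
| $C_0n/\log n\le N<n/2$ | $N^{1/4}$ |

In particular, Theorems 3.1 and 3.2 become false if (2) is relaxed to $N=O(n/\log n)$.

## 5 Conclusions

For every noise law in (N), the rate $n^{1/8}$ cannot be improved by estimators that use at most $n/(\log n)^{35}$ Fourier coefficients. For noise on finitely many ticks, this limit is caused by the frequency cut alone, and it disappears at order $n/\log n$. The results are asymptotic, and we have not optimized the exponent 35. The location of the transition inside the logarithmic window remains open.

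## Appendix A

Positive constants $c,C$ may change from line to line, and $n$ is large. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$, uniformly in $N$ and in all indices. Let $\lambda$ be the even integer in $[\log n,\log n+2)$. Then $C^\lambda/\lambda!$ is negligible.

### A.1 Proof of Theorem 3.1

Let $P$ be the projection on the frequencies $1\le|h|\le N$, and let $\mathcal V\subset\mathbb R^n$ be its range. Put $\eta^\circ=(0,\eta_1,\dots,\eta_{n-1})$ and $T=n^{2K+4}$. Let $U$ have i.i.d. entries with characteristic function $(1-|x|/T)_+$, independent of everything else.

**Proposition A.1.** *There is a random vector $R$, independent of $(G,U)$, such that the total variation distance between $P(\eta^\circ+U)$ and $P(R+\sqrt{\xi'}G+U)$ is negligible.*

The theorem follows from the proposition. Indeed,
$$P_N\tilde\delta=P_N(\delta-\eta_0e_0+\eta_ne_{n-1})+\nabla P\eta^\circ .$$
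Take $\vartheta_n=P_N(\nabla R-\eta_0e_0+\eta_ne_{n-1})$, with $R$ independent of $\eta_0,\eta_n$ and of the price. By (G), adding $\nabla PU$ to either $P_N\tilde\delta$ or $Y+\vartheta_n$ changes its conditional law by at most $E\min(1,2|U|/\sqrt{\kappa\Delta})$. Since $\Pr(|U_j|>T^{-1/2})\le CT^{-1/2}$, this is at most $CnT^{-1/2}=Cn^{-K-1}$. After this addition, Proposition A.1 applies.

**Notation for the proof of the proposition.** Set
$$q=\lambda^3,\qquad L=\lambda^8,\qquad\tau=\lambda^{-5},\qquad S=\lambda^{31},\qquad\ell=qS=\lambda^{34}.$$
By (2), $N\Delta\ell\le1$.

If a function $m$ on $\mathcal V$ is the Fourier transform of a finite complex measure on $\mathcal V$, let $\|m\|$ be the total variation norm of that measure. This norm is submultiplicative, and characteristic functions have norm one. The characteristic function of $PU$ is $\Gamma(u)=\prod_j(1-|u_j|/T)_+$. It vanishes outside
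$$\mathcal K=\{u\in\mathcal V:\ \max_j|u_j|\le T\}.$$

Extend $u\in\mathcal K$ to real arguments by $u(x)=\sum_{1\le|h|\le N}\hat u_he^{\mathrm ih\Delta x}$. Since $|\hat u_h|\le T$, we have $|u^{(k)}|\le nT(N\Delta)^k$. Taylor's formula gives, for $0\le x\le\ell$,
$$\Big|u(j+x)-\sum_{k<\lambda}a_{jk}(u)(x/\ell)^k\Big|\le\beta_n:=\frac{nT}{\lambda!}.\tag{5}$$
The $a_{jk}$ are linear forms bounded by $nT$ on $\mathcal K$, and $\beta_n$ is negligible.

The first lemma says that the projected noise, blurred only at scale $1/T$, has a very smooth law. Let $\varphi$ be the characteristic function of the noise.

**Lemma A.2.** *Let $B$ be a set of at most $2L+1$ indices, and let*
$$\Phi(u)=\Gamma(u)\prod_{j\notin B}\varphi_j(u_j),$$
*where each $\varphi_j(x)$ is either $\varphi(x)$ or $e^{-\xi'x^2/2}$. Then $\|u_{j_1}\cdots u_{j_\lambda}\Phi\|\le(3\tau)^\lambda$ for all indices $j_1,\dots,j_\lambda$.*

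*Proof.* Define
$$\omega(x)=(1-|\varphi(x)|^2)^{1/2}=\big(\tfrac12E|1-e^{\mathrm ix(\eta_1-\eta_2)}|^2\big)^{1/2}.$$
This function is even and subadditive. It satisfies $\omega(x)\le\min(1,\sqrt\xi|x|)$, and $\omega(x)\ge c|x|$ near zero. Moreover $|\varphi_j|\le e^{-c_0\omega^2}$ with $c_0=\xi'/(2\xi)$. For a set $J$ of indices write $\mathcal E_J(u)=\sum_{j\in J}\omega(u_j)^2$.

*Step 1: frequencies with large $\mathcal E_J$ contribute little.* Let $J$ be a union of at most $2q$ intervals $\{j,\dots,j+\ell\}$, and fix $c_1>0$. Suppose that $\mathcal E_J(u)\ge c_1\lambda^9$ whenever $u\in\mathcal K$ and $m(u)\ne0$. We claim that
$$\|m\Phi\|\le e^{-c\lambda^9}\|m\|.\tag{6}$$

For each of the at most $2q\lambda$ forms $a=a_{jk}$ attached to these intervals, use the partition of unity $\sum_{i\in\mathbb Z}(1-|n^2a-i|)_+=1$. Each term has norm at most one. Multiplying these partitions gives functions $w$ with $\|w\|\le1$ and $\sum w=1$. At most $(3n^3T)^{2q\lambda}=e^{O(\lambda^5)}$ of them are not identically zero on $\mathcal K$.

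Fix $w$ and a point $u^*$ at which $wm\Phi\ne0$. By (5), wherever $w\Gamma\ne0$,
$$|u_j-u_j^*|\le2\lambda n^{-2}+2\beta_n\le1/n\qquad(j\in J).$$
Multiply $wm\Gamma$ successively by the factors $\varphi_j(u_j)$, $j\in J\setminus B$. By Lemma B.1, each one multiplies the norm by at most
$$|\varphi_j(u_j^*)|+C/n\le e^{-c_0\omega(u^*_j)^2}(1+2C/n).$$
The remaining factors have norm one. Hence
$$\|wm\Phi\|\le C\|m\|e^{-c_0(c_1\lambda^9-2L-1)}.$$
Summing over $w$ proves (6).

*Step 2: an integer relation.* As a subset of $\{0,\dots,q-1\}$ varies, its power sums of orders $0,\dots,\lambda-1$ take at most $(q^\lambda+1)^\lambda<2^q$ joint values. So two distinct subsets have the same power sums. Subtracting their indicators, translating, and changing sign if necessary, we obtain $Q_0,\dots,Q_{q-1}\in\{-1,0,1\}$ with
$$Q_0=1,\qquad\sum_iQ_i\,i^k=0\quad(0\le k<\lambda).$$

Consider the linear forms
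$$g_j(s)=\sum_{i<q}Q_i\,u(j+is).$$
By (5), $|g_j(s)|\le q\beta_n$ on $\mathcal K$ for $0\le s\le S$. Subadditivity gives, for $s=1,\dots,S$,
$$\omega(u_j)\le\sum_{1\le i<q}\omega(u_{j+is})+Cq\beta_n.$$
For fixed $i$, the indices $j+is$ are distinct and lie in $\{j,\dots,j+\ell\}$. Averaging over $s$ and using the Cauchy–Schwarz inequality,
$$\omega(u_j)\le q\big(\mathcal E_{\{j,\dots,j+\ell\}}(u)/S\big)^{1/2}+Cq\beta_n .$$
Apply this to each term of $g_j(s)$. For every integer $s$ and every $u\in\mathcal K$ we get
$$\omega(g_j(s))\le q^2\big(\mathcal E_J(u)/S\big)^{1/2}+Cq^2\beta_n,\tag{7}$$
provided $J$ contains the $q$ intervals $\{j+is,\dots,j+is+\ell\}$, $i<q$.

*Step 3: smallness propagates in $s$.* Let $u\in\mathcal K$. The $k$-th derivative of $g_j$ is at most $qnT(qN\Delta)^k$, and $q^2N\Delta\le1$. So on $[s,s+q]$ the function $g_j$ is within $q\beta_n$ of a polynomial $\pi_s$ of degree less than $\lambda$.

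Suppose that $|g_j|\le2\tau$ at $s+1,\dots,s+q-1$. Markov's inequality (Lemma B.2) gives, on $[s,s+q]$,
$$\sup|\pi_s|\le2\tau+q\beta_n+\frac{2\lambda^2}q\sup|\pi_s|.$$
Therefore $|g_j|\le3\tau$ at $s$ and at $s+q$.

Let $\chi(x)=2(1-|x|/2\tau)_+-(1-|x|/\tau)_+$. It equals one on $[-\tau,\tau]$ and vanishes outside $(-2\tau,2\tau)$. Put
$$m_{j,s}=\prod_{r=s}^{s+q-1}\chi(g_j(r)),\qquad\text{so that }\ \|m_{j,s}\|\le3^q .$$
If $m_{j,s}(u)\ne m_{j,s+1}(u)$, then the common factors are nonzero and the two remaining factors differ. Hence $\tau<|g_j(r)|\le3\tau$ for $r=s$ or $r=s+q$, and so $\omega(g_j(r))\ge c\tau$.

Let $J$ be the union of the $2q$ intervals attached to these two values of $r$. By (7), at such a point $u$,
$$\mathcal E_J(u)\ge c\tau^2S/q^4=c\lambda^9.$$
Step 1 yields $\|(m_{j,s}-m_{j,s+1})\Phi\|\le e^{-c\lambda^9}$. By Step 2, $m_{j,0}=1$ on $\mathcal K$. Summing over $s$,
$$\|(1-m_{j,s})\Phi\|\le e^{-c\lambda^9}\qquad(0\le s<n).$$

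*Step 4: conclusion.* Given $s_1,\dots,s_\lambda\in\{0,\dots,n-1\}$, let $m=\prod_km_{j_k,s_k}$. Telescoping gives
$$\|(1-m)\Phi\|\le\lambda3^{q\lambda}e^{-c\lambda^9}\le e^{-c\lambda^9/2},$$
and so $\|m\Phi\|\le2$. Each $|g_{j_k}(s_k)|$ is at most $2\tau$ where $m\ne0$, and at most $qT$ on $\mathcal K$. By Lemma B.1,
$$\Big\|\prod_kg_{j_k}(s_k)\,\Phi\Big\|\le2(2\tau)^\lambda+(qT)^\lambda e^{-c\lambda^9/2}\le(3\tau)^\lambda .$$
Finally, $0<|h|i<n$ for $1\le|h|\le N$ and $1\le i<q$. Thus $\sum_{s<n}u(j+is)=0$ for these $i$, which means that
$$u_j=\frac1n\sum_{s=0}^{n-1}g_j(s).$$
Averaging the previous bound over $s_1,\dots,s_\lambda$ proves the lemma. ∎

Now split $\{0,\dots,n-1\}$ into intervals $B$ with $L\le|B|\le2L$. Let $H\subset\mathbb R^B$ consist of the polynomials of degree less than $\lambda$. Let $\Pi$ be the orthogonal projection on $H$, and put $\mathbf v_j=\Pi e_j$.

By Markov's inequality, an element of $H$ has at least half of its maximal modulus at $cL/\lambda^2$ or more points of $B$. This gives the first of the relations
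$$|\mathbf v_j|^2\le C\lambda^2/L=C\lambda^{-6},\qquad\sum_{j\in B}\mathbf v_j\mathbf v_j^\top=\mathrm{Id}_H,\qquad\sum_{j\in B}|\mathbf v_j|^2=\lambda.\tag{8}$$

Choose a constant $a$ so large that, with $\xi_a=\mathrm{Var}(\eta_1\mid|\eta_1|\le a)$,
$$3\kappa_0:=\Pr(|\eta_1|\le a)\,\xi_a-\xi'>0 .$$
Condition on the set $B_0=\{j\in B\setminus\{0\}:|\eta_j|\le a\}$ and on the values $\eta^\circ_j$, $j\in B\setminus B_0$. Then $\eta^\circ_B=x+X$, where $x$ is fixed and $X$ vanishes off $B_0$. The entries of $X$ on $B_0$ are i.i.d., centred and bounded, with variance $\xi_a$.

The covariance of $\Pi X$ is $\xi_a\sum_{j\in B_0}\mathbf v_j\mathbf v_j^\top$. By (8), $\sum_j|\mathbf v_j|^4\le C\lambda^{-5}$. By Hoeffding's inequality, each of the $\lambda^2$ entries of this matrix in an orthonormal basis is within $\kappa_0/\lambda$ of its mean, except with probability $2e^{-c\lambda^3}$. So, outside an event of negligible probability,
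$$\Theta:=\mathrm{Cov}(\Pi X)-\xi'\,\mathrm{Id}_H\ \ge\ \kappa_0\,\mathrm{Id}_H.\tag{9}$$

**Lemma A.3.** *If (9) holds, there is a finitely valued random vector $R'\in H$, independent of $G$, such that $R'+\sqrt{\xi'}\,\Pi G_B$ and $\Pi X$ have the same moments up to order $\lambda$.*

*Proof.* Let $\psi(z)=\sum_{k\ge3}\psi_kz^k$ be the cumulant generating function of $X_j$, $j\in B_0$, with its quadratic term removed. Since $X_j$ is bounded, $|\psi_k|\le C^k$. Let $\zeta\sim\mathcal N(0,\Theta)$. For polynomials $g$ on $H$ of degree at most $\lambda$, define
$$\Lambda(g)=E\big[(e^{\mathcal D}g)(\zeta)\big],\qquad\mathcal D=\sum_{j\in B_0}\psi(\partial_{\mathbf v_j}).$$
All these series terminate.

Freud's inequality (Lemma B.2), applied along lines after standardizing $\zeta$, gives
$$E|\partial_{\mathbf v}g(\zeta)|\le C\sqrt\lambda\,|\mathbf v|\,E|g(\zeta)|.$$
By (8), the operator norm of $\mathcal D$ with respect to $E|g(\zeta)|$ is therefore at most
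$$C\lambda^{3/2}\sum_j|\mathbf v_j|^3\le C\lambda^{-1/2}.$$
Hence $\Lambda(g)\ge\frac12Eg(\zeta)>0$ for every nonzero $g\ge0$. Also $\Lambda(1)=1$.

It follows that $\Lambda$ is a convex combination of point evaluations. Otherwise, separation in finite dimension would give a nonconstant $g$ with $g\ge\Lambda(g)$ everywhere. Then $g-\Lambda(g)$ would contradict strict positivity.

So $\Lambda(g)=Eg(R')$ for a finitely valued $R'$. Up to order $\lambda$, the moment generating series of $R'$ is
$$\exp\Big(\tfrac12\langle z,\Theta z\rangle+\sum_{j\in B_0}\psi(\langle z,\mathbf v_j\rangle)\Big).$$
Multiplying by $e^{\xi'|z|^2/2}$ gives the series of $\Pi X$. ∎

*Proof of Proposition A.1.* Independently for each block, let $R_B=x+R'$ when (9) holds, and $R_B=0$ otherwise. Replace $\eta_B^\circ$ by $R_B+\sqrt{\xi'}G_B$, one block at a time. There are at most $n$ steps, so it suffices to show that each has a negligible cost.

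At the step for $B$, the joint contribution of $U$ and the other blocks to the characteristic function is a factor of norm one times a function $\Phi$ as in Lemma A.2, with excluded set $B\cup\{0\}$. Condition as above, and discard the event on which (9) fails and the factor $e^{\mathrm i\langle u,x\rangle}$. It remains to bound
$$\big\|\big(Ee^{\mathrm i\langle u,X\rangle}-Ee^{\mathrm i\langle u,X'\rangle}\big)\Phi\big\|,\qquad X'=R'+\sqrt{\xi'}G_B .$$
By (5), $|(\mathrm{Id}-\Pi)u_B|\le\sqrt{2L}\,\beta_n$ on $\mathcal K$. Since $(\mathrm{Id}-\Pi)R'=0$, Lemma B.1 lets us replace $X,X'$ by $\Pi X,\Pi X'$ at negligible cost.

Expand both exponentials to order $\lambda-1$, with integral remainder. The polynomial terms cancel by Lemma A.3. By Lemma A.2, the remainders contribute at most
$$\frac{(3\tau)^\lambda}{\lambda!}\big(E|\Pi X|_1^\lambda+E|\Pi X'|_1^\lambda\big),$$
where $|\cdot|_1\le\sqrt{2L}\,|\cdot|$ is the $\ell^1$ norm on $\mathbb R^B$.

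The $\lambda$ coordinates of $\Pi X$ in an orthonormal basis of $H$ are uniformly sub-Gaussian, so $E|\Pi X|^\lambda\le(C\lambda)^\lambda$. As $\lambda$ is even, $E|\Pi X'|^\lambda=E|\Pi X|^\lambda$. Since $\tau\lambda\sqrt L=1$, the total is at most $C^\lambda/\lambda!$, which is negligible. ∎

### A.2 Proof of Theorem 3.2

For (i) and (ii), fix $\xi'<\xi$. By Theorem 3.1 with $\mathcal G=\sigma(Z)$, we may assume that the estimator is computed from $Y+\vartheta_n$. Write $I_n'$ for $I_n$ with $\xi'$ in place of $\xi$. Take $r=r_n$ in (i) and $r=n^{1/8}$ in (ii), so that $I_n'\asymp r^4$.

Put $\hat Z=f^{-1}(\hat\sigma_n^2)$, or zero if this is undefined, and let $\mathcal Z_n=r(\hat Z-Z_t)$. Let $k$ be Lipschitz and compactly supported, with $k(0)=1$, and set $k_n(s)=r^{-1}k(r^2(s-t))$. Then
$$\int k_n'^2=\int k'^2,\qquad\int k_n^2=r^{-4}\int k^2 .$$

Let $\mathbb Q_y$ be the law of $(Z-yk_n,\ Y+\vartheta_n)$. Under $\mathbb Q_y$, the first coordinate $z$ is a shifted Brownian motion. Given $z$, the data have volatility $f(z+yk_n)$. The statistic $r(\hat Z-z_t)$ has the law of $\mathcal Z_n+y$.

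*(i)* The Cameron–Martin formula, Lemma B.3 and Pinsker's inequality give $d_{TV}(\mathbb Q_y,\mathbb Q_0)\le C|y|$. The same bound then holds for the laws of $\mathcal Z_n+y$ and $\mathcal Z_n$. Comparing $[-x,x]$ with its disjoint translates by $3x,\dots,3mx$, we get
$$\Pr(|\mathcal Z_n|\le x)\le1/m+Cmx\qquad\text{for every }m\ge1.$$
On $\{|Z_t|\le a\}$, the inequality $r|\hat\sigma_n^2-\sigma^2(t)|\le x$ implies $|\mathcal Z_n|\le C_ax$ for large $n$. Let $n\to\infty$, then $x\to0$, and then $m,a\to\infty$.

*(ii)* By assumption, $(Z,\mathcal Z_n)$ converges in law to $(Z,\sqrt V\zeta/\gamma(t))$, with $\zeta$ an independent standard normal variable. For a bounded continuous functional $w\ge0$ of the path, consider the affinity
$$\mathcal A_n=\int w(z)\sqrt{d\mathbb Q_0\,d\mathbb Q_y}.$$
The affinity of two finite measures does not decrease under measurable maps, and it is upper semicontinuous under weak convergence. Mapping to $(z,r(\hat Z-z_t))$ therefore gives
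$$\limsup_n\mathcal A_n\le E\big[w(Z)e^{-y^2\gamma^2(t)/(8V)}\big],$$
where the exponential is zero if $V=0$ and $y\ne0$.

On the other hand, Lemma B.3 gives $\mathcal A_n\ge E[w(Z)L_n^{1/2}e^{-\mathcal J_n/8}]$. Here $L_n=\exp(-y\int k_n'dZ-\frac{y^2}2\int k'^2)$, and $\mathcal J_n$ is the divergence between the volatilities $f(Z)$ and $f(Z+yk_n)$. By the same lemma, pathwise,
$$\limsup_n\mathcal J_n\le y^2\mu^2\int k^2,\qquad\mu^2:=\frac{\gamma^2(t)}{2\pi}\int_0^c\frac{dx}{(\sigma^2(t)+2\pi\xi'x^2)^2}.$$
Since $k_n'\to0$ weakly in $L^2$, the variable $L_n$ is asymptotically independent of $Z$. Also $EL_n=1$ and $EL_n^{1/2}=\exp(-\frac{y^2}8\int k'^2)$. Hence
$$\liminf_n\mathcal A_n\ge E\Big[w(Z)\exp\Big(-\frac{y^2}8\int(k'^2+\mu^2k^2)\Big)\Big].$$

As $w$ is arbitrary, $\gamma^2(t)/V\le\int(k'^2+\mu^2k^2)$ almost surely. Let $k$ range over a countable family that approximates every function $e^{-a|s|}$, $a>0$, in $H^1$. The choice $a=\mu$ gives $\gamma^2(t)/V\le2\mu$. Letting $\xi'\uparrow\xi$ proves the first inequality in (3). The second follows from
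$$\int_0^\infty\frac{dx}{(\sigma^2+2\pi\xi x^2)^2}=\frac{\pi}{4\sigma^3\sqrt{2\pi\xi}}.$$

*(iii)* By localization we may take $\sigma,b,\gamma,b_v$ bounded. Let $A$ be the symmetric matrix of the quadratic form (1), and let $|\cdot|_F$ be the Frobenius norm. With $F_j=F_M(t-t_j)$,
$$\sum_jF_j=n,\qquad0\le F_j\le C\min\Big(M,\frac1{M(t-t_j)^2}\Big),\qquad\sum_iD_{N'}(t_i)^2=\frac n{2N'+1}.$$
It follows that $n^{-2}|A|_F^2\le CM/N'\le C/M$.

*The price term.* Write $\delta=x+y$ for the martingale and drift parts. Orthogonality of martingale increments gives $E|Ax|^2\le C|A|_F^2/n$ and
$$E\Big(x^\top Ax-\sum_jA_{jj}\int_{t_j}^{t_{j+1}}\sigma^2(s)\,ds\Big)^2\le Cn^{-2}|A|_F^2 .$$
Since $|y|^2\le C/n$, the terms containing $y$ obey the same second moment bound. Next, $A_{jj}\Delta=F_j/n$, so the $L^2$ distance between the last sum and $\sigma^2(t)$ is at most
$$C\sum_j\frac{F_j}n(|t-t_j|+\Delta)^{1/2}\le CM^{-1/2}.$$
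Hence
$$\delta^\top A\delta=\sigma^2(t)+O_P(N'^{-1/4}).\tag{10}$$
This part of the argument requires only $N'\to\infty$ and $N'\le n/4$.

*The noise terms.* Write $\tilde\delta=\delta+\nabla\eta+(\eta_n-\eta_0)e_{n-1}$, with $\eta=(\eta_0,\dots,\eta_{n-1})$. The range of $A$ lies in the frequencies $|h|\le N'+M$. There $\nabla$ has norm at most $CN'/n\le Cn^{-1/2}$. So the second moment of $\delta^\top A\nabla\eta$ and the variance of $(\nabla\eta)^\top A\nabla\eta$ are at most $Cn^{-2}|A|_F^2$. The mean of the latter is
$$\frac\xi{2\pi}\sum_jF_j\,\big(2-2D_{N'}(\Delta)\big)=\frac{n\xi}\pi\big(1-D_{N'}(\Delta)\big).$$

*The endpoint terms.* We have $A_{n-1,n-1}=O(1/M)$. In a small fixed neighbourhood of $t$ we have $|D_{N'}(t_j-t_{n-1})|\le C/N'$, and outside it $F_j\le C/M$. Thus $|Ae_{n-1}|^2\le Cn/N'$, and $e_{n-1}^\top A(\delta+\nabla\eta)=O_P(N'^{-1/2})$. This proves (4). ∎

### A.3 Proof of Corollary 3.5

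In the reference observation, the coefficients of orders $1,\dots,N$ are independent circular Gaussian variables. Their variances are proportional to $v_h(\theta)$, with $\xi'$ in place of $\xi$. The coefficient of order zero is independent of them and has bounded information. Expanding the likelihood shows that the experiment is locally asymptotically normal, with information $I_n'\le(\xi/\xi')^2I_n$.

The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) bounds the local risk from below by that of a $\mathcal N(0,1/I'_n)$ error. Our loss is bounded, so Theorem 3.1 transfers this bound to $N$-estimators. Letting $\xi'\uparrow\xi$ gives the lower bound 1.

For the upper bound, the decomposition of $\tilde\delta$ in A.2(iii) gives
$$z_h:=\sqrt{2\pi}\,e^{-\mathrm ih\Delta}c_h=x_h+(\eta_n-\eta_0)/\sqrt{2\pi},\qquad1\le h\le N.$$
The $x_h$ are computed from $\delta+\nabla\eta$. They are centred and uncorrelated, with $E|x_h|^2=v_h(\theta)$. Let $w_h=v_h(\theta_0)^{-2}/I_n$ and
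$$\hat\theta=\theta_0+\sum_hw_h\Big(\Big|z_h-\sum_kw_kz_k\Big|^2-v_h(\theta_0)\Big).$$
Then
$$\hat\theta-\theta=\sum_hw_h\big(|x_h|^2-v_h(\theta)\big)-\Big|\sum_hw_hx_h\Big|^2.$$
The last term has expectation $O(1/I_n)$.

The first term is centred. Its variance is $\sum_hw_h^2v_h(\theta)^2\sim1/I_n$ plus a fourth-cumulant term. That term is proportional to the sum of the squared diagonal entries of the quadratic form in $\eta$. This form is circulant, with trace at most $\xi^{-1}\sum_hw_hv_h(\theta)=O(1)$. So the term is $O(1/n)=o(1/I_n)$. All these bounds are uniform over the local neighbourhood. ∎

### A.4 Proof of Theorem 4.1

Rescale so that the support $\mathcal S$ lies in a translate of $\mathbb Z$, and let $d$ be its diameter. Put $\varepsilon_j=\eta_{j+1}-\eta_j$. Let $w=\lfloor\beta\log n\rfloor$, with a constant $\beta>0$ chosen below, and define
$$k(z)=\Big(\frac{1+z+\dots+z^{w-1}}w\Big)^\lambda .$$
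Write $k*x$ for cyclic convolution with the coefficients of $k$. These are nonnegative and sum to one.

*The decoder.* Take $C_0=5/\beta$, so that $N\ge4n/w$. For $N<|h|\le n/2$,
$$|k(e^{\mathrm ih\Delta})|\le\big(n/(2wN)\big)^\lambda\le n^{-2}.$$
The observable vector $y=k*P_N\tilde\delta$ therefore satisfies
$$|y-k*\varepsilon|_\infty\le\max_j|\delta_j|+n^{-2}|\tilde\delta|=o_P(n^{-1/3}).$$
Let $\hat\varepsilon$ be the increment vector of the first sequence in $\mathcal S^{n+1}$ for which $|y-k*\hat\varepsilon|_\infty\le n^{-1/3}$, and zero if there is none. With probability tending to one such a sequence exists, and $\hat\varepsilon-\varepsilon$ belongs to
$$\mathcal M=\{m\in\mathbb Z^n:\ |m|_\infty\le2d,\ |k*m|_\infty\le2n^{-1/3}\}.$$

*Claim.* If $m\in\mathbb Z^n$ is nonzero, satisfies $|m|_\infty\le4d$ and has $\lambda w$ consecutive zeros, then $|k*m|_\infty\ge n^{-1/4}$.

Rotate the indices so that $m_0\ne0$ and $m_{-1}=\dots=m_{-\lambda w}=0$. Extend $m$ periodically and put $g(z)=\sum_{j\ge0}m_jz^j$ for $|z|<1$. Then
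$$k(z)g(z)=\sum_{j\ge0}(k*m)_jz^j.\tag{11}$$

Let $\alpha=1/(20w)$, and consider the circle $z_\phi=(1-\alpha^2)(1+3e^{\mathrm i\phi})/4$, $|\phi|\le\pi$. On it, $1-|z_\phi|\ge\max(\alpha^2,c\phi^2)$. So $\log|g(z_\phi)|\le\log(Cd/\phi^2)$, which is integrable.

The harmonic measure of this circle seen from the origin has density between $1/2$ and $2$ with respect to $d\phi/2\pi$. Since $|g(0)|\ge1$, subharmonicity gives
$$0\le C_d+\frac\alpha{2\pi}\log\min\Big(1,\max_{|\phi|\le\alpha}|g(z_\phi)|\Big).$$
Hence $|g(z_\phi)|\ge e^{-C_d'w}$ for some $|\phi|\le\alpha$. At this point $|z_\phi-1|\le\alpha$, so $|k(z_\phi)|\ge(39/40)^\lambda\ge n^{-1/20}$. By (11),
$$|k*m|_\infty\ge\alpha^2n^{-1/20}e^{-C_d'w}.$$
The choice $\beta=1/(10C_d')$ proves the claim.

*Uniqueness.* By the claim, two elements of $\mathcal M$ that agree at $\lambda w$ consecutive indices coincide. So $|\mathcal M|\le(4d+1)^{\lambda w}=e^{O(\log^2n)}$. Moreover, every nonzero $m\in\mathcal M$ has at least $\lfloor n/\lambda w\rfloor$ nonzero entries.

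Suppose the decoder finds a sequence and $\hat\varepsilon-\varepsilon=m\in\mathcal M\setminus\{0\}$. Then $\eta_j+s_j\in\mathcal S$ for all $0\le j\le n$, where $s$ is an integer sequence with increments $m$ and $|s_0|\le d$. At least $cn/\log^2n$ entries of $s$ are nonzero. If $s_j>0$ then $\eta_j\ne\max\mathcal S$, and if $s_j<0$ then $\eta_j\ne\min\mathcal S$.

For fixed $s$, this has probability at most $e^{-cn/\log^2n}$. A union bound over the at most $(2d+1)|\mathcal M|$ choices of $s$ shows that $\Pr(\hat\varepsilon=\varepsilon)\to1$.

*The rate.* On this event, $P_N\delta=P_N\tilde\delta-P_N\hat\varepsilon$ is known. Then (10), with $N'=\lfloor N/2\rfloor$, gives the error $O_P(N^{-1/4})$.

Conversely, for any $N$ the data equal $P_N\delta$ plus an independent vector. So the proof of Theorem 3.2(i) applies with $\xi'=0$, without Theorem 3.1. In that case $I_n'\asymp N$, and we may take $r=N^{1/4}$. ∎

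## Appendix B

The first lemma is a form of Bernstein's inequality for the norm of Section A.1.

**Lemma B.1.** *Let $l$ be a real linear form on $\mathcal V$, and suppose that $|l-x_0|\le r$ wherever $m\ne0$. Then, for real $y$,*
$$\|(l-x_0)m\|\le r\|m\|,\qquad\|(e^{\mathrm iyl}-e^{\mathrm iyx_0})m\|\le|y|\,r\|m\|.$$
*If $\phi$ is the characteristic function of an integrable variable $X$, then*
$$\|\phi(l)m\|\le\big(|\phi(x_0)|+rE|X|\big)\|m\|.$$

*Proof.* On $[-r,r]$ the identity function equals a triangular wave of period $4r$, whose Fourier coefficients have absolute sum $r$. This gives the first bound. The second follows from
$$e^{\mathrm iy(l-x_0)}-1=\mathrm i\int_0^y(l-x_0)e^{\mathrm iz(l-x_0)}dz.$$
Averaging it over $y=X$ gives the third. ∎

**Lemma B.2.** *Let $g$ be a real polynomial of degree at most $k$.*

*(i) (Markov) On an interval of length $a$, $\sup|g'|\le(2k^2/a)\sup|g|$.*

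*(ii) (Freud) If $\zeta$ is standard normal, then $E|g'(\zeta)|\le C\sqrt k\,E|g(\zeta)|$, with an absolute constant $C$.*

*Proof.* Part (i) is classical. For (ii), see Eskenazis and Ivanisvili (2018, Theorem 1), with $p=1$. ∎

**Lemma B.3.** *Let $\xi'\ge0$, $N<n/2$ and $N\to\infty$. Consider the laws of $Y$ for zero drift and two deterministic continuous variance functions $s,\bar s$ with values in $[\kappa,1/\kappa]$. Let $\mathcal J$ be the sum of their two Kullback–Leibler divergences. Then their Hellinger affinity is at least $e^{-\mathcal J/8}$, and*
$$\mathcal J\le C\,I_n'(s(t))\int_0^{2\pi}(s-\bar s)^2 .$$
*If $s$ is fixed, and $\bar s-s$ tends to zero uniformly with support shrinking to $t\in(0,2\pi)$, then $C$ may be replaced by $(1+o(1))/2\pi$.*

*Proof.* Let $\Sigma,\bar\Sigma$ be the covariance matrices. All inverses are taken on the range of $P_N$ and extended by zero. If $\mu_i$ are the eigenvalues of $\Sigma^{-1}\bar\Sigma$ on this range, then $\mathcal J=\sum_i(\mu_i-1)^2/(2\mu_i)$. The affinity equals
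$$\prod_i\Big(1+\frac{(\mu_i-1)^2}{4\mu_i}\Big)^{-1/4}\ge e^{-\mathcal J/8}.$$

Let $s_j,\bar s_j$ be the averages over $[t_j,t_{j+1}]$, and put $\Omega=\Delta\,\mathrm{diag}(\bar s_j-s_j)$. Then
$$\mathcal J=\tfrac12\mathrm{tr}(\Sigma^{-1}\Omega\bar\Sigma^{-1}\Omega)\le\tfrac12|\Sigma^{-1}\Omega|_F\,|\bar\Sigma^{-1}\Omega|_F,\qquad\sum_j\Omega_{jj}^2\le\Delta\int(s-\bar s)^2 .$$
It thus suffices to bound the columns $\Sigma^{-1}e_j$ and $\bar\Sigma^{-1}e_j$ with $\Omega_{jj}\ne0$.

Let $\Sigma_\theta$ correspond to the constant variance $\theta=s(t)$, and put $a^j=\Sigma_\theta^{-1}e_j$. The Fourier multiplier of $\Sigma_\theta^{-1}$ is $1_{|h|\le N}/(\Delta v_h(\theta))$, with $\xi'$ in place of $\xi$. Hence
$$|a^j|^2=\frac{\theta^{-2}+2I_n'(\theta)}{2\pi\Delta}.$$
Since $\Sigma^{-1}$ has norm at most $1/(\kappa\Delta)$, the resolvent identity gives
$$|\Sigma^{-1}e_j-a^j|^2\le\kappa^{-2}\sum_i(s_i-\theta)^2(a^j_i)^2,\tag{12}$$
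and likewise for $\bar\Sigma$. The right side is at most $C|a^j|^2$, which proves the general bound.

The multiplier is unimodal, so its squared successive differences sum to $O(\Delta^{-2})$. By Parseval's identity,
$$\sum_i|e^{\mathrm it_i}-e^{\mathrm it_j}|^2(a_i^j)^2=O(1/\Delta)=o(|a^j|^2).$$
Thus $a^j$ concentrates near $t_j$. In the local case, continuity makes the right side of (12) $o(|a^j|^2)$, uniformly over the $j$ with $\Omega_{jj}\ne0$. This yields the constant $1/2\pi$. ∎
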